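# Tight Worst-Case Slowdown of Speculative Sampling under Full-Strength Context Watermarks for Any-Order Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang showed that watermark strength and speculative sampling efficiency cannot both be maintained when one draft token is verified in their two reweight framework. We determine the worst-case cost of maintaining a watermark when every parallel algorithm is allowed. We study any-order language models decoded in a random order, where $n$ unwatermarked tokens can be sampled exactly in $\tilde O(\sqrt n)$ rounds of model queries.

Consider any unbiased watermark of full strength whose independent codes are indexed by a sufficiently long constant-size context. Over a polynomial vocabulary of size at least $n^{12}$, we prove that every algorithm that generates the watermarked text with polynomially many queries needs $\tilde\Omega(n^{3/5})$ rounds on some model. For the Gumbel-max watermark the exponent is tight: $n^{3/5+\varepsilon}$ rounds and polynomially many queries suffice on every model. If the Gumbel codes are indexed by position instead, we generate the watermarked text exactly in $\tilde O(\sqrt n)$ rounds with nearly linearly many queries.

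## 1 Introduction

Speculative sampling [5, 18] lowers the latency of a language model by checking many guessed tokens in one parallel call. Unbiased watermarking [1, 12] makes the output traceable by tying each token to a secret code, usually selected by the preceding tokens. Neither changes the distribution of the text, and a provider would like to use both.

Hu and Huang [13] proved that the two conflict: in their framework, reproducing the watermarked distribution forces extra rejections. They left open whether a more powerful framework would behave differently. Their theorem also leaves room for the conflict to be minor, since the Gumbel-max watermark at most doubles the rejection probability of a token. Better drafts, large trees or sequence-level verification might recover the loss. We therefore ask:

> *With the best possible algorithm, how many more sequential model calls does watermarked text need than unwatermarked text?*

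For left-to-right models, no significant worst-case speedup exists even without a watermark [3]. We study any-order models, such as masked language models, where acceleration needs no assumption on the distribution. Every such model can be sampled exactly in $\tilde O(\sqrt n)$ rounds [2]. In this setting we find that the cost of a watermark can be a power of the text length.

Our contributions are as follows. The watermark codes are independent and the decoding order is random throughout.

- We prove a no-go theorem for all parallel algorithms. Every unbiased full-strength watermark with a long enough context needs $\tilde\Omega(n^{3/5})$ rounds on some model, for a polynomial query budget and a polynomial vocabulary of size at least $n^{12}$.
- We give an algorithm with the same exponent for the Gumbel-max (DeltaGumbel) watermark and any context code. It learns its own draft model by low-degree regression.
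- We show that the context causes the gap. With codes indexed by position, the DeltaGumbel text can be generated within the round bound that [2] obtains without a watermark.

| Text to generate | Earlier bound on rounds | This paper |
|---|---|---|
| No watermark | $\tilde O(n^{1/2})$ [2] | |
| DeltaGumbel, position codes | $\tilde O(n^{2/3})$ [3] | $\tilde O(n^{1/2})$, Theorem 6 |
| DeltaGumbel, context codes | $\tilde\Omega(n^{1/3})$, as for any sampler [3] | $\tilde\Omega(n^{3/5})$ and $O(n^{3/5+\varepsilon})$, Theorems 1 and 5 |

*Table 1: Worst-case rounds with polynomially many queries and a polynomial vocabulary. Theorem 1 needs the vocabulary size and context length stated above.*

## 2 Preliminary

Let $\Sigma$ be a vocabulary of size $q\ge2$. Logarithms are natural. We write $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Then $\mathsf H$ is a metric and $\mathrm{TV}^2\le \mathsf H^2\le\mathrm{KL}$.

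A reweighting function maps a random watermark code $E$ and a distribution $P$ to a distribution $R_E(P)$. It is *unbiased* if $\mathbb E[R_E(P)]=P$ for all $P$ [12]. It has *full strength* if $R_E(P)$ is almost surely a point mass. This is exactly the case in which the mutual information between token and code equals the entropy of $P$ [11]. We then write $R_E(P)$ for the chosen token.

The DeltaGumbel reweight is $R_E(P)=\arg\max_y\{\log P(y)+E(y)\}$, where the $E(y)$ are independent standard Gumbel variables. It is unbiased and has full strength. It also satisfies [3, proof of Lemma 16]

$$\Pr[R_E(P)=R_E(Q)=y]\ge\frac{\min(P(y),Q(y))}{1+\mathrm{TV}(P,Q)}.\tag{1}$$

We call $R$ *$C$-stable* if $\Pr[R_E(P)\ne R_E(Q)]\le C\,\mathrm{TV}(P,Q)$ for all $P,Q$. By (1), DeltaGumbel is 2-stable.

A context code function $cc$ maps a prefix to a context. It has *width $h$* if $cc(x)=cc(x')$ implies that $x$ and $x'$ have the same last $h$ tokens, with short prefixes padded by a special symbol. A sliding window of $h$ tokens has width $h$, and the whole prefix has every width. The *position code* is $cc(x)=|x|$. The *key* consists of one independent code $E_c$ for each context $c$.

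Related work is discussed in Appendix A.

## 3 Parallel Query Framework for Accelerated Generation of Watermarked Text

A model is a distribution $\mu$ on $\Sigma^n$. As in [2, 3], a *query* fixes the tokens at any set of positions and returns the conditional distribution at one other position. If the condition has probability zero, the answer is uniform. A *round* is a batch of simultaneous queries. Computation between rounds is free.

Positions are decoded in a uniformly random order $\sigma$. We write $X_t$ for the token at position $\sigma(t)$, and set $P_t=\mu(\cdot\mid X_{<t})$ and $c_t=cc(X_{<t})$. The *watermarked text* is

$$X_t=R_{E_{c_t}}(P_t),\qquad t=1,\dots,n.\tag{2}$$

Following the context code history rule of [12, 13], a step whose context has already occurred uses an independent private code, attached to its prefix. Each step therefore uses a fresh code, and the text has law $\mu$ for every $\sigma$.

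An algorithm knows $\sigma$ and the whole key, and learns about $\mu$ through queries. It *maintains the watermark strength* if, given $\sigma$ and the key, its output has the law of the watermarked text. This is the condition $\widehat R_E(P)=R_E(P)$ of [13], applied to the whole text. Nothing is assumed about how the algorithm drafts or verifies.

## 4 No-go Theorem

**Theorem 1 (No-go Theorem).** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $q\ge n^{12}$ and $N\ge1$. Let $R$ be unbiased with full strength, and let $cc$ have width $h\ge19\log(Nq)/\log q$. Suppose a randomized algorithm makes at most $N$ queries in*

$$T\le\frac{c\,n^{3/5}}{\log n\,\log(Nq)}$$

*rounds. Then there is a model on which its output law, given $\sigma$ and the key, has expected total variation distance $1-O(1/n)$ from the law of the watermarked text.*

**Remark 2 (Scope).** For polynomial $N$ the required width is constant. The proof uses only the number of possible transcripts, so an external draft model does not escape the bound. Handing the algorithm any $Nq$ bits about $\mu$ counts as one more round.

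The exponent comes from the following balance. The hard model superposes $k$ weak random codes, each of which shifts the next-token distribution by about $k^{-1/2}$. At each step, some wrong codeword has posterior weight about $k^2/n$. Its identity changes every $k$ tokens or so, and there are too many candidates to learn in advance. It causes a rejection with probability about $k^{3/2}/n$ per token, which equals $1/k$ when $k=n^{2/5}$. Each rejection changes the context, and with it the later codes.

The proof uses two lemmas, which are proved in Appendix B.

**Lemma 3 (Hard Models).** *Let $n$ be large, $q\ge n^{12}$, $\lambda\ge\log q$ and $L=\lceil32000\,\lambda n^{2/5}\log n\rceil\le n/2$. There is a distribution $\mathcal D$ on a finite family of full-support models, invariant under permutations of positions. Each model has a set of* typical *texts, and the following hold in the identity order.*

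1. *Over the whole family, queries have at most $2^{q^2}$ possible answers.*
2. *If $\mu\sim\mathcal D$ and $X\sim\mu$, then $X$ is typical with probability $1-O(1/n)$. A typical text $x$ has distinct tokens, and $\mu(x_t\mid x_{<t})\le q^{-1/2}$ for all $t$.*
3. *Fix a full-support model $\mu'$. With probability at least $1-\exp(-e^\lambda)$, the model $\mu\sim\mathcal D$* escapes *$\mu'$ in the following sense. For all $s\le n-2L$ and $x,x'\in\Sigma^s$, the distribution $\mu(\cdot\mid x)$ gives mass at most $e^{-\lambda}$ to those $y\in\Sigma^{2L}$ for which $xy$ begins a typical text and*

$$\sum_{v=1}^{2L}\mathrm{TV}\big(\mu(\cdot\mid xy_{<v}),\,\mu'(\cdot\mid x'y_{<v})\big)\le\lambda.\tag{3}$$

The second lemma is the standard decomposition into dense sources [7, 9].

**Lemma 4 (Nearly Fresh Codes).** *Let $E$ be a finite family of independent finite-valued codes, let $A$ be a set of its values, and let $0<\varepsilon<1$. Then $A$ can be partitioned into pieces and a remainder of probability below $\varepsilon$. Each piece fixes the codes on an index set $S$ with $|S|\le n\log(1/\varepsilon)$. For every index set $J$ disjoint from $S$ and every value $\omega$,*

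$$\Pr[E_J=\omega\mid\text{piece}]\le e^{|J|/n}\Pr[E_J=\omega].$$

*Proof of Theorem 1.* If $T=0$, a random point mass defeats the algorithm, so let $T\ge1$. Put $B=(Nq)^3$ and $\lambda=3\log B$, take $L$ from Lemma 3, and let $t_r=(r+1)(2L+1)$. For small $c$ we have $t_T<n$. The width assumption gives $q^{-(h-1)/2}\le e^{-\lambda}$.

**Setup.** Draw $\mu\sim\mathcal D$. By invariance we may take $\sigma$ to be the identity. Only finitely many next-token distributions $P$ occur. We may therefore replace each code by the finite list $(R_E(P))_P$ and count its remaining randomness among the algorithm's coins. Fix the coins, and write $E$ for the key.

Let $X$ be the path (2) computed without the history rule. A text with distinct tokens has distinct contexts, so $X$ equals such a text $x$ with probability $\mu(x)$. Hence the event $G_{-1}=\{X\text{ is typical}\}$ has probability $1-O(1/n)$. On this event the watermarked text is $X$.

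Let $\Pi_r$ be the transcript after $r$ rounds. By Lemma 3(1), there are at most $e^B$ transcripts at any stage. For $r=0,\dots,T$ we construct events $G_r\subseteq G_{r-1}$ with $\Pr[G_{r-1}\setminus G_r]\le3n^{-2}$ such that

$$\Pr[G_r,\ c_t=\bar c\mid E,\Pi_r]\le B^{-2}\quad\text{for all }t>t_r\text{ and all contexts }\bar c.\tag{4}$$

This suffices. The output is a function of $(E,\Pi_T)$, so by (4) with $t=n$ it equals $X$ with probability $O(1/n)$. Averaging over the coins, the order and $\mu$ gives the required model.

**Step 1: discard the codes that the queries may have exploited.** Let $r\ge1$. The pairs $(E,\mu)$ with a given $\Pi_{r-1}$ and a given $r$th batch form a rectangle $A\times\mathcal M$. The answers to that batch refine only $\mathcal M$.

Apply Lemma 4 to $A$ with $\varepsilon=e^{-B}n^{-2}$. The key lies in a remainder with probability at most $n^{-2}$. Otherwise its piece has a set $S$ of size at most $2nB$, determined by $(E,\Pi_{r-1})$. For $r=0$, use one piece containing all keys, with $S=\emptyset$.

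Let $G'$ be the part of $G_{r-1}$ on which $E$ lies in a piece and $c_t\notin S$ for all $t>t_{r-1}$. For $r=0$ nothing is removed. For $r\ge1$, the previous instance of (4) gives

$$\Pr[G_{r-1}\setminus G']\le n^{-2}+n\cdot2nB\cdot B^{-2}\le2n^{-2}.$$

**Step 2: compare two models with the same transcript.** Draw $\mu'$ independently from the law of $\mu$ given $(E,\Pi_r)$. Let $X'$ and $c'_t$ be its path and contexts under $E$.

Given $\Pi_r$ and the piece, the variables $E,\mu,\mu'$ are independent, and $E$ has its prior law conditioned on the piece. Summing Lemma 3(3) over transcripts, $\mu$ fails to escape $\mu'$ with probability at most $e^B\exp(-e^\lambda)$.

Fix the piece, a pair in which $\mu$ escapes $\mu'$, and a time $t>t_r$. Let $\mathcal C$ be the event that both paths are typical, both avoid $S$ after time $t_{r-1}$, and $c_t=c'_t$.

Computing the two paths reads at most $2n$ codes. By Lemma 4, the probability of $\mathcal C$ is at most $e^2$ times its probability when the codes in $S$ are frozen and all others are fresh. We bound the latter probability in two cases. Put $s=t_{r-1}+1$.

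*Case A: the paths agree at all times $s,\dots,t-1$.* Generate the paths together, and condition on their prefixes $x,x'$ of length $s$. At each of the next $2L$ steps, both contexts end in a token that occurs nowhere earlier in either path. Their codes are therefore unread, and they lie outside $S$.

By unbiasedness, both paths follow such a continuation $y$ with probability at most

$$\prod_{v}\min\big(\mu(y_v\mid xy_{<v}),\,\mu'(y_v\mid x'y_{<v})\big).$$

The continuations satisfying (3) contribute at most $e^{-\lambda}$, because $\mu$ escapes $\mu'$. For the others, let $\mathrm{TV}_v$ be the $v$th term of (3). Dividing the $v$th factor by $1-\mathrm{TV}_v$ turns the product into a probability distribution on $y$. When (3) fails, $\prod_v(1-\mathrm{TV}_v)\le e^{-\lambda}$. So Case A has probability at most $2e^{-\lambda}$.

*Case B: the paths disagree somewhere in $s,\dots,t-1$.* Let $v$ be the last such time. Since $c_t=c'_t$, the paths agree at times $v+1,\dots,v+h$.

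Generate all of $X'$ first, and then $X$. At each time $v+2,\dots,v+h$, the last $h$ tokens of $X$ contain the consecutive pair $(X_v,X_{v+1})$. This pair does not occur in $X'$, because $X'$ has distinct tokens, $X'_{v+1}=X_{v+1}$ and $X'_v\ne X_v$. These $h-1$ codes are therefore fresh.

Each of them must produce a prescribed token, whose probability is at most $q^{-1/2}$ by typicality. Summing over $v$, Case B has probability at most $nq^{-(h-1)/2}\le ne^{-\lambda}$.

**Step 3: discard predictable contexts.** Let $\gamma_t(\bar c)=\Pr[G',\ c_t=\bar c\mid E,\Pi_r]$. For $t>t_r$, Step 2 gives

$$\mathbb E[\mathbf 1_{G'}\gamma_t(c_t)]\le e^2(n+2)e^{-\lambda}+e^B\exp(-e^\lambda)\le10nB^{-3}.$$

Let $G_r$ be the part of $G'$ on which $\gamma_t(c_t)\le B^{-2}$ for all $t>t_r$. Then (4) holds. By Markov's inequality, $\Pr[G'\setminus G_r]\le10n^2/B\le n^{-2}$. This completes the construction. ∎

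## 5 Algorithms for Maintaining Watermark Strength

We give one algorithm that attains the exponent of Theorem 1 and one that avoids it by changing the context code. Both work for every model and every vocabulary size. The proofs are in Appendix B.

### 5.1 Arbitrary Context Codes

**Theorem 5 (Optimal Exponent).** *Let $R$ be unbiased, of full strength and $C$-stable, and let $cc$ be arbitrary. For every integer $\rho\ge2$, Algorithm 1 maintains the watermark strength with $(nq)^{O(1+\log n/\log\rho)}$ queries and*

$$O\big(C\rho^2\,n^{3/5}\sqrt{\log n}\,\log q\big)$$

*rounds in expectation over the order, the key and its coins.*

For polynomial $q$, the choice $\rho=\lceil n^{\varepsilon/3}\rceil$ gives $O(n^{3/5+\varepsilon})$ rounds with polynomially many queries. The choice $\rho=2$ uses quasi-polynomially many queries. Theorem 1 covers that budget when $q\ge n^{12}$ and the width is a large multiple of $\log n$. In that case the round complexity of DeltaGumbel is $\tilde\Theta(n^{3/5})$.

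The idea is that a random block of positions is usually close to a product distribution. On a random sub-block, most of the remaining dependence has low degree and can be learned in two rounds.

### 5.2 Position Codes

**Theorem 6 (Square-Root Rounds with Position Codes).** *For the DeltaGumbel reweight with the position code, Algorithm 2 maintains the watermark strength with $O(n\log^2n)$ queries and $O(\sqrt{n\log q}\,\log^3n)$ rounds in expectation over the order and the key.*

With position codes, a wrong guess leaves the later codes unchanged. Most later guesses then survive a correction, and repeated verification can repair many errors at once.

### 5.3 Algorithms

**Algorithm 1 (Learned draft).** Let $L=\lceil n^{2/5}\rceil$. Process blocks of $L$ tokens while at least $\rho L$ tokens remain, then finish sequentially. For each block, let $\nu$ be its law given the text so far, and let $\pi$ be the product of the marginals of $\nu$.

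1. In two rounds, obtain $\pi$ and a draft distribution $Q$ for the block (Lemma 7).
2. Draft the rest of the block by rule (2), using the conditionals of $Q$ and the contexts of the draft.
3. In one round, query the model along the draft and apply (2) to the answers. Keep the draft up to its first wrong token, and correct that token.
4. Repeat steps 2 and 3 until the block ends. Once some verified prefix of the block has likelihood ratio $Q/\nu$ outside $[1/3,3]$, draft from $\pi$ instead.

Steps 2 and 3 are the strength-maintaining method of [13].

**Algorithm 2 (Recursive Jacobi iteration).** Let $I=\lceil3\log_2n\rceil$, and let $E_t$ be the code of step $t$. Blocks are dyadic intervals intersected with $\{1,\dots,n\}$. Start with the whole text. To solve a block, condition on all earlier tokens and proceed as follows.

1. Query the marginal $Q^1_t$ of each token, and set $Y^1_t=R_{E_t}(Q^1_t)$.
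2. For $i=1,\dots,I$, query $Q^{i+1}_t=\mu(\cdot\mid Y^i_{<t})$ for all $t$ in parallel, and set $Y^{i+1}_t=R_{E_t}(Q^{i+1}_t)$.
3. If $Y^{I+1}=Y^I$, return it. Otherwise solve the left half and then the right half.

## 6 Conclusion

For any-order models over a large polynomial vocabulary, the conflict found by Hu and Huang persists for every parallel algorithm with a polynomial query budget, and it grows with the length of the text. With a long enough context, the worst-case exponent of DeltaGumbel is $3/5$, whereas unwatermarked sampling has exponent at most $1/2$. Position codes recover the exponent $1/2$ at full strength. The way codes are indexed therefore affects how far generation can be accelerated.

## A Related Works

### A.1 Speculative and Parallel Sampling

The closest works are [3] and [2]. The first introduces the query model and reproduces a position-seeded sequential sample in $\tilde O(n^{2/3})$ rounds. It also shows that this exponent is tight for its algorithm. The second reaches $\tilde O(\sqrt n)$ by sequence-level rejection sampling, which preserves the distribution but does not reproduce the seeded sample. We use the entropy accounting of both papers and the dyadic recursion of [2].

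Fixed-point iteration with fixed sampling noise appears in [25, 26]. A related iteration is analyzed under influence conditions in [19], and known Gumbel noise guides drafting in [27]. Theorem 6 adds a guarantee for arbitrary distributions.

Random codes serve as hard instances for parallel sampling in [3, 6, 16], and our construction resembles a superposition code [14]. Its hardness comes from wrong codewords that briefly look plausible. The round-by-round argument follows pointer chasing [24], to which dense decompositions were applied in [21].

### A.2 Watermarking with Acceleration

He et al. [11] measure strength by mutual information. They attain its maximum together with maximal acceptance by making the acceptance coin pseudorandom. Their output depends on the draft model, so it does not reproduce a prescribed watermark in the sense of [13], and Theorem 1 does not apply to it.

Gumbel and Poisson couplings give drafter-invariant and watermarkable speculation [8, 20]. Position-indexed watermarks appear in [4, 17]. We know of no earlier polynomial separation in rounds between watermarked and unwatermarked sampling in the query model of [3].

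## B Proofs

Notation introduced inside a subsection is local to it.

### B.1 Proof of Lemma 3

Let $k$ be the power of 4 in $[n^{2/5},4n^{2/5})$, and put

$$a=k^{-1/2},\qquad K=\lceil3n/k\rceil,\qquad b=\frac{k}{500K\log n},\qquad\eta=\frac{ab}2,\qquad\delta=\frac{5k}{\sqrt q}.$$

For large $n$ we have $5b\le1$, $L\ge160k\lambda$ and $\eta L\ge8\lambda$.

**Features.** For $\chi:\Sigma\to\{\pm1\}^k$ and $V\in\{\pm1\}^k$, define

$$\Phi(y,V)=\prod_{u=1}^k(1+aV_u\chi_u(y)),$$

$$\zeta(V)=\frac1q\sum_y\Phi(y,V),\qquad\zeta_u(V)=\frac1q\sum_y\Phi(y,V)\,(\chi_u(y)-aV_u).$$

If $\chi$ is uniformly random, then $\zeta-1$ and $\zeta_u$ are averages of $q$ independent centered terms. Their terms have second moments at most $e$ and $4e$ respectively. We can therefore fix $\chi$ so that $|\zeta-1|+\sum_u|\zeta_u|$ has mean at most $\delta$ over uniform $V$.

Now let $y$ be uniform. Given $y$, let the $V_u$ be independent signs with means $a\chi_u(y)$. Then $V$ has density $\zeta$ with respect to the uniform law. The function $g_u(V)=\mathbb E[\chi_u(y)\mid V]-aV_u$ equals $\zeta_u/\zeta$, so $\mathbb E|g_u|\le\delta$. For every $A\subseteq\{1,\dots,k\}$ and every $u$, it follows that

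$$\mathrm{TV}(V_A,\text{uniform})\le\frac\delta2,\qquad\mathbb E\Big|\mathbb E[\chi_u(y)\mid V_A]-aV_u\mathbf 1_{u\in A}\Big|\le2\delta.\tag{5}$$

For $u\in A$, the second bound is Jensen's inequality. For $u\notin A$, use $(1-a^2)\,\mathbb E[\chi_u\mid V_A]=\mathbb E[g_u\mid V_A]$.

**Models.** Each of $k$ *units* has a null word $0$ of prior weight $p_0=1/2$. For each level $\ell=1,\dots,K$, it also has $2^\ell$ words $j$ of prior weight $p_j=2^{-\ell}/(2K)$.

A codebook $Z$ assigns a sign $Z_{u,j,t}$ to each unit $u$, word $j\neq0$ and position $t$. We set $Z_{u,0,t}=0$, and we call the entries with a given $t$ a *column*. Define a joint law of the codebook, the chosen words $\theta=(\theta_u)$ and the text by

$$\Pr[Z,\theta,X=x]=\mathrm{Unif}(Z)\,q^{-n}\prod_up_{\theta_u}\prod_{u,t}\big(1+aZ_{u,\theta_u,t}\,\chi_u(x_t)\big).$$

The model indexed by $Z$ is the law of $X$ given $Z$. Let $\mathcal D$ be the marginal law of $Z$. It is permutation invariant, and its density with respect to the uniform law is at most $2^{kn}$.

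Call $u$ *null* if $\theta_u=0$, and let $A$ be the set of other units. The product form gives three facts.

- Given $\theta$, the pairs consisting of $X_t$ and column $t$ are independent over $t$. The pair $(X_t,(Z_{u,\theta_u,t})_{u\in A})$ has the law of $(y,V_A)$ above.
- Given $\theta$, all other signs, including all signs of null units, are uniform and independent of everything else.
- Given $(Z,\theta)$, the tokens are independent, and their laws do not involve the null units.

The probability of $x$ under the model is proportional to $\prod_u\sum_jp_j\prod_t(1+aZ_{u,j,t}\chi_u(x_t))$. Multiplying by $(2K2^Ka^{-n})^k$ gives an integer of $O(n^2)$ bits. An answer is therefore described by $q$ integers of $O(n^2+n\log q)$ bits, which proves part 1.

**Regular windows.** Define

$$\Lambda_{u,j,t}=\prod_{v<t}(1+aZ_{u,j,v}\chi_u(X_v)),\qquad w_{u,j,t}=\frac{p_j\Lambda_{u,j,t}}{\sum_ip_i\Lambda_{u,i,t}},\qquad m_{u,t}=\sum_jw_{u,j,t}Z_{u,j,t}.$$

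The weights $w_{u,\cdot,t}$ form the posterior of $\theta_u$ given $X_{<t}$ and the columns before $t$. Say that window $s$ is *regular* if the following hold for every $t\in(s+L,s+2L]$:

- **(R1)** $|\mathbb E_{P_t}\chi_u-a\,m_{u,t}|\le1/n$ for all $u$.
- **(R2)** Some null unit $u$ has a word $j\ne0$ with $w_{u,j,t}\ge b$.
- **(R3)** $D_t:=\sum_{u\text{ null}}\sum_{j\ne0}\big(\mathbb E[w_{u,j,t}\mid Z,\theta,X_{\le s}]\big)^2\le e^{-15\lambda}$.

We show that each condition fails at a given $t$ with probability $O(n^{-3})$.

*Condition (R1).* Average (5) over $\theta$ given $(Z,X_{<t})$. This shows that $\mathbb E_{P_t}\chi_u$ is within $2\delta$, in mean, of $a\,\mathbb E[Z_{u,\theta_u,t}\mid Z,X_{<t}]$.

Replacing columns $t,\dots,n$ by independent uniform columns changes the law of $(Z,\theta,X_{<t})$ by at most $n\delta/2$ in total variation. It therefore changes the posterior of $\theta$ by at most $n\delta$ in expected total variation. After the replacement, the posterior of $\theta_u$ is $w_{u,\cdot,t}$. Hence $\mathbb E|\mathbb E_{P_t}\chi_u-am_{u,t}|\le4n\delta$, and (R1) fails with probability at most $4kn^2\delta=O(n^{-3})$.

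*Condition (R2).* Condition on $(\theta,X)$ and take a null unit. Its variables $\Lambda_j=\Lambda_{u,j,t}$ for $j\ne0$ are independent copies of $\Lambda$, a product of $t-1$ fair factors $1\pm a$. Call $j\neq0$ *large* if $p_j\Lambda_j\ge5b$, and put $\xi=\Lambda/(10Kb)$. The expected number of large words is

$$M=\mathbb E\sum_{\ell=1}^K2^\ell\,\mathbf 1\{2^\ell\le\xi\}.$$

We have $M\le2\,\mathbb E\xi=1/(5Kb)\le1/4$.

For a lower bound, tilt the law by $\Lambda$. Then $\log\Lambda$ is a sum of $t-1\ge L$ independent terms, each with mean in $[a^2/2,a^2]$ and variance at most $2a^2$. By Chebyshev's inequality, $L/(4k)\le\log\Lambda\le2n/k$ with tilted probability at least $1/2$. In this range $2\le\xi\le2^K$, so the sum defining $M$ is at least $\xi/2$. Thus $M\ge1/(40Kb)$.

Given that $j$ is large, with probability at least $1/2$ no other word is large and $\sum_{i\ne j}p_i\Lambda_i\le4$, by Markov's inequality. In that case $w_{u,j,t}\ge5b/(5b+4)\ge b$. These events are disjoint over $j$, so a null unit satisfies (R2) with probability at least $M/2$.

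Null units are independent, and each unit is null independently with probability $1/2$. So (R2) fails with probability at most $\exp(-k/(160Kb))\le n^{-3}$.

*Condition (R3).* Take two independent continuations of $X_{\le s}$ given $(Z,\theta)$, and mark the second by primes. Since $w\le\min(1,2p_j\Lambda)$, we have $ww'\le2p_j\sqrt{\Lambda\Lambda'}$.

For a null unit $u$, averaging $\sqrt{\Lambda\Lambda'}$ over its signs gives $(1-a^2)^{d/2}$, where $d$ counts the times in $(s,t)$ at which the continuations differ in $\chi_u$. Given $\theta$, these differences are independent. By (5), each has probability at least $(1-2\delta)/2\ge1/4$. Therefore

$$\mathbb ED_t\le k(1-a^2/8)^L\le ke^{-20\lambda},$$

and (R3) fails with probability at most $ke^{-5\lambda}$.

**Typical texts.** Call $x$ typical if its tokens are distinct, all $\mu(x_t\mid x_{<t})\le q^{-1/2}$, and for every $s\le n-2L$,

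$$\Pr[\text{window }s\text{ is regular}\mid Z,\ X_{\le s+2L}=x_{\le s+2L}]\ge\tfrac12.\tag{6}$$

Each window is irregular with probability $O(n^{-2})$, so (6) fails for some $s$ with probability $O(1/n)$. Marginally $X$ is uniform, so it repeats a token with probability at most $n^2/q$.

The set $\{y:P_t(y)>q^{-1/2}\}$ has at most $\sqrt q$ elements and is determined by $(Z,X_{<t})$. Let $\Phi_A$ be the product defining $\Phi$, restricted to $A$. Given $\theta$, the token $X_t$ lies in this set with probability at most

$$\mathbb E_{V\text{ uniform}}\max_{|\mathcal S|\le\sqrt q}\ \frac1q\sum_{y\in\mathcal S}\Phi_A(y,V)\le q^{-1/4}\sqrt e,$$

by Cauchy–Schwarz. Summing over $t$ proves part 2.

**Escape.** Fix $s,x,x',\theta$ and the signs of the non-null units. Let the signs of the null units be uniform. Let $Y$ have the law of the next $2L$ tokens given $(Z,\theta)$, which does not depend on the null signs. Evaluate $w$, $m$ and $P_t$ along $xY$, and let $Q_t$ be the corresponding conditional of $\mu'$ along $x'Y$.

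For $t\in(s+L,s+2L]$, set $\psi_t=0$ if (R2) fails at $t$. Otherwise take the first unit $u$ that witnesses (R2), and set

$$d_t=|m_{u,t}-a^{-1}\mathbb E_{Q_t}\chi_u|,\qquad\psi_t=1-\eta\min(1,d_t/b).$$

Flipping the column-$t$ sign of the witnessing word moves $m_{u,t}$ by at least $2b$. So $d_t\ge b$ for one of its two values. Given $Y$ and the earlier columns, the mean of $\psi_t$ is therefore at most $1-\eta/2$.

Let $\Psi_t=\mathbb E_Y\prod_{s+L<v\le t}\psi_v$. Flipping a null sign $Z_{u,j,t}$ changes $\Psi_t$ by at most $(2\eta/b)\,\mathbb E_Yw_{u,j,t}\le\mathbb E_Yw_{u,j,t}$. The squares of these bounds sum to $D_t$, which is determined by the earlier columns. McDiarmid's inequality for column $t$ gives

$$\Pr\big[D_t\le e^{-15\lambda}\ \text{ and }\ \Psi_t>(1-\eta/2)\Psi_{t-1}+e^{-5\lambda}\big]\le\exp(-2e^{5\lambda}).$$

Take a union bound over all $(s,t,x,x',\theta)$, and pass from uniform $Z$ to $\mathcal D$. Together these cost a factor $\exp(O(n^2+n\log q))\le\exp(e^\lambda)$. So with probability at least $1-\exp(-e^\lambda)$, none of the displayed events occurs. Fix such a $Z$.

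If (R3) holds throughout the window, then

$$\Psi_{s+2L}\le e^{-\eta L/2}+Le^{-5\lambda}\le2e^{-4\lambda}.$$

If (R1) and (R2) hold at $t$, then $ad_t\le2\,\mathrm{TV}(P_t,Q_t)+1/n$ and $\psi_t\ge e^{-ad_t}$. A regular window satisfying (3) therefore has $\prod_t\psi_t\ge e^{-2\lambda-1}$. By Markov's inequality, such a window has probability at most $2e^{1-2\lambda}$ given $(Z,\theta,x)$.

Average over $\theta$ given $(Z,x)$ and use (6). The mass in part 3 is at most $4e^{1-2\lambda}\le e^{-\lambda}$. ∎

### B.2 Proof of Lemma 4

Let $A'$ be the part of $A$ not yet assigned, and suppose $\Pr[A']\ge\varepsilon$. Choose a largest set $S$ for which some value $\omega$ satisfies

$$\Pr[E_S=\omega\mid A']\ge e^{|S|/n}\Pr[E_S=\omega]>0.$$

The empty set qualifies. The left side is at most $\Pr[E_S=\omega]/\varepsilon$, so $|S|\le n\log(1/\varepsilon)$.

Make $A'\cap\{E_S=\omega\}$ a piece. If some $J$ violated the claimed bound, then $S\cup J$ would contradict maximality. Remove the piece and repeat. ∎

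### B.3 Proof of Theorem 5

For $0\le i<n$, let $g(i)$ be the average conditional entropy, under $\mu$, of the token at a random position given the tokens at $i$ other random positions. Then $g$ is nonincreasing with values in $[0,\log q]$.

Consider the block that starts after time $s$, and condition on the text so far. Let $U$ be the next $\rho L$ positions, and let $D\subset U$ be the first $L$ of them. Let $\nu_U$ be the law of the tokens on $U$, let $\pi_U$ be the product of its marginals, and put $\kappa=\mathrm{KL}(\nu_U\|\pi_U)$. The chain rule gives

$$\mathbb E\kappa=\sum_{j<\rho L}\big(g(s)-g(s+j)\big)\le\rho L\,\big(g(s)-g(s+\rho L-1)\big).$$

Each decrement of $g$ is counted by at most $\rho$ blocks. Hence

$$\sum_{\text{blocks}}\mathbb E\kappa\le\rho^2L\log q.\tag{7}$$

**Lemma 7 (Learning a Draft).** *Let $d=\lceil2\log n/\log\rho\rceil$. Two rounds and $(nq)^{O(d)}$ queries suffice to find $\pi$ and a distribution $Q$ on the block with $\mathbb E\,\mathrm{TV}(\nu,Q)\le2\,\mathbb E\kappa+3/n$.*

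*Proof.* Norms are taken under the product measure. Let $f_U=\nu_U/\pi_U$ and $f=\nu/\pi$. The inequality $(z-2)_+\le z\log z-z+1$ and Jensen's inequality give

$$\|(f-2)_+\|_1\le\|(f_U-2)_+\|_1\le\kappa.$$

Write $\min(f_U,2)=\sum_{S\subseteq U}\varphi_S$ for the orthogonal Hoeffding decomposition. Its conditional expectation given the coordinates in $D$ is $\sum_{S\subseteq D}\varphi_S$, which is within $\kappa$ of $f$ in $L^1$.

Given $U$ and the past, $D$ is a uniform $L$-subset of $U$, so $\Pr[S\subseteq D]\le\rho^{-|S|}$. The terms with $|S|>d$ therefore have total expected squared norm at most $4\rho^{-d}\le4/n^2$. The sum $p$ of the other terms satisfies $\mathbb E\|p-f\|_1\le\mathbb E\kappa+2/n$.

We now use $L^1$ regression, as in [15]. Query the marginals, draw $m$ samples from $\pi$, and evaluate $f$ on them in one more round by the chain rule. Let $\mathcal V$ be the span of the functions of at most $d$ coordinates. It contains $p$ and has dimension at most $(nq+1)^d$. Minimize the empirical $L^1$ distance to $f$ over $\mathcal V$, and clip the minimizer to $[0,2]$ to obtain $\hat f$.

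Clipping is a contraction. So the empirical distance from $\hat f$ to $\min(f,2)$ is at most that from $p$ to $f$. The clipped class has pseudo-dimension at most $\dim\mathcal V$. Its empirical and true distances to $\min(f,2)$ therefore differ uniformly by $O(\sqrt{\dim\mathcal V\cdot\log m/m})$ in expectation [10]. With $m=(nq)^{O(d)}$ this is at most $1/n$.

It follows that $\mathbb E\|\hat f-f\|_1\le2\,\mathbb E\kappa+3/n$. Take $Q\propto\hat f\pi$, or $Q=\pi$ if $\hat f=0$. Then $\mathrm{TV}(\nu,Q)\le\|\hat f-f\|_1$. ∎

The next lemma adapts the martingale variation bound of [22, 23]. A subscript $t$ denotes the next-token distribution given $X_{<t}$.

**Lemma 8 (From Sequence Error to Token Error).** *Let $\nu,Q$ be distributions on $\Sigma^L$ with $\mathrm{TV}(\nu,Q)=\beta$, and let $X\sim\nu$. Let $\tau$ be the first $t$ with $Q(X_{\le t})/\nu(X_{\le t})\notin[1/3,3]$, or $L$ if there is none. Then*

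$$\Pr[\tau<L]\le4\beta,\qquad\mathbb E\sum_{t\le\tau}\mathrm{TV}(\nu_t,Q_t)\le4\beta\sqrt{L\log(2/\beta)}.$$

*Proof.* Assume $\beta>0$, and work under $\bar\nu=(\nu+Q)/2\ge\nu/2$. The ratio $M_t=(\nu-Q)(X_{\le t})/(\nu+Q)(X_{\le t})$ is a martingale with $\mathbb E|M_L|=\beta$. The stopping condition is $|M_t|>1/2$, so Doob's inequality gives the first claim. Bayes' rule gives

$$\mathbb E\big[|M_t-M_{t-1}|\ \big|\ X_{<t}\big]=(1-M_{t-1}^2)\,\mathrm{TV}(\nu_t,Q_t).\tag{8}$$

Write $M$ as the difference of the martingales generated by the positive and negative parts of $M_L$. Each is a martingale $u$ with values in $[0,1]$ and mean $\beta/2$.

The measure $\tilde\nu=(2u_L/\beta)\bar\nu$ has $\mathrm{KL}(\tilde\nu\|\bar\nu)\le\log(2/\beta)$, and $\mathbb E|u_t-u_{t-1}|=\beta\,\mathbb E_{\tilde\nu}\mathrm{TV}(\tilde\nu_t,\bar\nu_t)$. Pinsker's inequality, Cauchy–Schwarz and the chain rule now yield

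$$\sum_t\mathbb E|M_t-M_{t-1}|\le\beta\sqrt{2L\log(2/\beta)}.$$

For $t\le\tau$, the factor in (8) is at least $3/4$. Returning to $\nu$ costs a factor 2, and $\frac83\sqrt2\le4$. ∎

*Proof of Theorem 5.* Every token that Algorithm 1 keeps satisfies (2), so the watermark strength is maintained.

Fix a block and its draft $Q$. Let $\beta$ and $\tau$ be as in Lemma 8, and put $Q^*_t=Q_t$ for $t\le\tau$ and $Q_t^*=\pi_t$ afterwards. Set aside the two learning rounds, the round that crosses $\tau$, and the last round. Every other round ends at a time $t$ whose code gives different tokens on $P_t$ and $Q^*_t$.

That code is fresh given the past. So the expected number of such rounds is at most $C\,\mathbb E\sum_t\mathrm{TV}(P_t,Q_t^*)$. By Lemma 8, the terms with $t\le\tau$ contribute $O((\beta+1/n)\sqrt{L\log n})$ to this sum.

For the remaining terms, $\sum_t\mathbb E\,\mathrm{TV}(P_t,\pi_t)^2\le\frac12\mathrm{KL}(\nu\|\pi)\le\kappa/2$. Cauchy–Schwarz gives

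$$\mathbb E\Big[\mathbf 1_{\tau<L}\sum_t\mathrm{TV}(P_t,\pi_t)\Big]\le\sqrt{2\beta L\kappa}\le\sqrt L\,(\beta+\kappa).$$

By Lemma 7, a block costs $4+O(C\sqrt{L\log n})(\mathbb E\kappa+1/n)$ rounds in expectation. By (7), the total is

$$O\big(n/L+\rho L+C\rho^2L^{3/2}\sqrt{\log n}\,\log q\big).$$

Substituting $L=\lceil n^{2/5}\rceil$ gives the round bound. The query bound follows from Lemma 7. ∎

### B.4 Proof of Theorem 6

For the analysis, regard $e^{-E(y)}$ as the first point of a rate-one Poisson process, independently for each token $y$. Under $P$, a point $z$ of token $y$ arrives at time $z/P(y)$. The arrivals form a rate-one process with independent labels drawn from $P$, and $R_E(P)$ is the first label.

Let $T_1<T_2$ be the first two arrival times. The *margin* $1-T_1/T_2$ is uniform on $(0,1)$ and independent of $R_E(P)$.

**Lemma 9 (Errors Occur at Small Margins).** *Let $X=R_E(P)$, $Y=R_E(Q)$ and $0<\delta\le1/2$. Let the flag $F$ indicate that the margin under $P$ is below $\delta$. Then both*

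$$\Pr[Y\ne X,\ F=0]\qquad\text{and}\qquad\mathsf H^2\big(\mathrm{law}(Y,F),\ P\otimes\mathrm{Ber}(\delta)\big)$$

*are $O(\mathsf H^2(P,Q)/\delta)$.*

*Proof.* Put $\Delta_y=|P(y)-Q(y)|$ and $J=\sum_y\min(\Delta_y,\Delta_y^2/P(y))$, reading the minimum as $\Delta_y$ when $P(y)=0$. Splitting according to whether $Q(y)\le2P(y)$ shows that $J\le6\,\mathsf H^2(P,Q)$. Since $(u-v)_+\le\min(u,u^2/(4v))$,

$$A:=\sum_y\big(2\Delta_y-\delta P(y)/2\big)_+\le2J/\delta.$$

For the first bound, condition on $X=x$ and put $r=Q(x)/P(x)$. The tokens $x$ with $r<1/2$ have $P$-mass at most $2A$.

Suppose $r\ge1/2$. The event $\{Y=y\ne x,\ F=0\}$ requires a point of $y$ in the interval $[(1+\delta)P(y)T_1,\ Q(y)T_1/r]$. Given $(X,T_1)$, the points of $y$ beyond $P(y)T_1$ are still Poisson, and $\mathbb E[T_1\mid X]=1$. The conditional probability is therefore at most

$$\sum_y\big(Q(y)/r-(1+\delta)P(y)\big)_+\le A+\big(2|1-r|-\delta/2\big)_+.$$

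The last term has mean at most $A$ over $x\sim P$. In total, $\Pr[Y\ne X,F=0]\le4A$.

For the second bound, (1) gives

$$\big|\Pr[Y=y,F=f]-\Pr[X=y,F=f]\big|\le\Delta_y+P(y)\,\mathrm{TV}(P,Q).$$

Also $\Pr[X=y,F=f]\ge\delta P(y)$. Apply $(\sqrt u-\sqrt v)^2\le\min(|u-v|,(u-v)^2/v)$ and sum over $(y,f)$. The result is at most $8(J+\mathrm{TV}(P,Q)^2)/\delta$. ∎

**Lemma 10 (Comparing Adapted Processes).** *Let $\xi=(\xi_t)$ be a finite sequence of finite-valued variables adapted to $(\mathcal F_t)$. Let $\Lambda$ be a law on such sequences, given by its conditional kernels. Put*

$$\Gamma=\sum_t\mathsf H^2\big(\mathrm{law}(\xi_t\mid\mathcal F_{t-1}),\ \Lambda(\cdot\mid\xi_{<t})\big).$$

*For every set $\mathcal A$ and every $\eta>0$,*

$$\Pr[\xi\in\mathcal A,\ \Gamma\le\eta]\le2\Lambda(\mathcal A)+2\eta,\qquad\Lambda(\mathcal A)\le2\Pr[\xi\in\mathcal A\text{ or }\Gamma>\eta]+2\eta.$$

*Proof.* Assume $\eta<1$. Switch the process to the kernels of $\Lambda$ at the first step where the partial sum would exceed $\eta$. The new process $\xi'$ equals $\xi$ on $\{\Gamma\le\eta\}$. Its summands $\gamma_t$ are predictable and always total at most $\eta$.

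We claim that the affinity $1-\mathsf H^2/2$ between $\mathrm{law}(\xi'_{\ge t}\mid\mathcal F_{t-1})$ and $\Lambda(\cdot\mid\xi'_{<t})$ is at least $1-(\eta-\sum_{v<t}\gamma_v)/2$. Use backward induction. Affinity is concave, so the bound at $t+1$ survives averaging over $\mathcal F_t$ given $(\mathcal F_{t-1},\xi'_t)$. Including step $t$ multiplies it by $1-\gamma_t/2$, which gives the bound at $t$.

Hence $\mathsf H^2(\mathrm{law}(\xi'),\Lambda)\le\eta$. So $(\sqrt{\Pr[\xi'\in\mathcal A]}-\sqrt{\Lambda(\mathcal A)})^2\le\eta$, and both inequalities follow. ∎

*Proof of Theorem 6.* By induction on $t$, the only fixed point of the iteration is the watermarked text. So Algorithm 2 is correct, and a block *fails* exactly when $Y^I\ne X$ on it. We define failure for every dyadic block, whether or not the algorithm visits it. Singletons never fail.

Fix a block of length at most $m$, and condition on $\sigma$ and the earlier tokens. Let $F^i_t$ indicate that the margin at step $t$ under $P_t$ is below $2^{-i}$. The margins are independent uniform variables, and they are independent of the text and the order.

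For tokens $x$ and flags $f$ on the block, let $N_t(x,f)$ be the model's distribution at step $t$ given the unflagged tokens among $x_{<t}$. Define

$$K(x,f)=\sum_t\mathsf H^2\big(\mu(\cdot\mid x_{<t}),N_t(x,f)\big),\qquad K_i=K(X,F^i),\qquad A_i=\sum_t\mathsf H^2(P_t,Q^i_t).$$

Then $A_1=K_0$. Fix $z>0$. We show that the bound $A_i\le z2^{-i}$ usually passes from $i$ to $i+1$.

Let $i\ge1$ and $\delta=2^{-i}$. Both $P_t$ and $Q_t^i$ depend only on codes before step $t$. Sum the first bound of Lemma 9 over the steps at which the partial sum of $A_i$ is at most $z\delta$. This gives

$$\Pr[A_i\le z\delta\ \text{ and }\ Y^i_t\ne X_t\text{ at some unflagged }t]=O(z).\tag{9}$$

Let $\mathcal G$ be the event that $A_i\le z\delta$, that $K_i\le z\delta/8$, and that $Y^i=X$ at all unflagged steps. On $\mathcal G$ we have $N_t(Y^i,F^i)=N_t(X,F^i)$ for every $t$.

Let $\Lambda$ draw each token and flag from $N_t\otimes\mathrm{Ber}(\delta)$, and let $\mathcal A=\{K>z\delta/8\}$. We apply Lemma 10 twice.

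- For $\xi=(X,F^i)$ we have $\Gamma=K_i$. So $\Lambda(\mathcal A)\le2\Pr[K_i>z\delta/8]+z$.
- For $\xi=(Y^i,F^i)$, Lemma 9 and the triangle inequality give $\Gamma=O(A_i/\delta+K_i)=O(z)$ on $\mathcal G$. So $\Pr[\mathcal G,\ (Y^i,F^i)\in\mathcal A]\le2\Lambda(\mathcal A)+O(z)$.

On the rest of $\mathcal G$ we have $A_{i+1}\le2K_i+2K(Y^i,F^i)\le z\delta/2$. Together with (9) and Markov's inequality, this gives

$$\Pr[A_i\le z2^{-i},\ A_{i+1}>z2^{-i-1}]=O(z+2^i\,\mathbb EK_i/z).$$

At $i=I$, use (9) and the fact that some step is flagged with probability at most $m2^{-I}$. We obtain

$$\Pr[\text{the block fails}]\le m2^{-I}+\sum_{i=0}^IO\big(z+2^i\,\mathbb EK_i/z\big).\tag{10}$$

Now average over $\sigma$ and the earlier tokens. Use the entropy profile $g$ of Section B.3, extended by $g(0)$ to negative arguments. Since $\mathsf H^2\le\mathrm{KL}$, step $t$ contributes at most $\mathbb E[g(t-1-d_t)-g(t-1)]$ to $\mathbb EK_i$, where $d_t$ counts the earlier flags in its block.

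The variable $d_t$ is stochastically dominated by $\mathrm{Bin}(m,2^{-i})$. For fixed $d$, telescoping gives $\sum_t[g(t-1-d)-g(t-1)]\le d\log q$. The values $\mathbb EK_i$ therefore sum to at most $2^{-i}m\log q$ over the blocks of the dyadic level with length $m$.

This level has at most $2n/m$ blocks. With $z=m\sqrt{(\log q)/n}$, the bound (10) gives $O(\sqrt{n\log q}\,\log n)$ expected failures on it. There are $O(\log n)$ levels, each failure creates at most two visits, and each visit takes $I+1$ rounds. This proves the round bound.

Each level uses at most $n(I+1)$ queries, which proves the query bound. ∎

## C Limitation

Theorem 1 is a worst-case statement. Its models have exponentially large descriptions and a vocabulary of at least $n^{12}$ tokens, an exponent we did not optimize. It does not predict the slowdown of a particular trained model, and we report no experiments. It does not cover small vocabularies, very short contexts, weaker reweights, or decoding orders that adapt to the model.

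The algorithms assume exact conditionals and count only model queries. We do not claim that the local computation in Algorithm 1 is efficient.

Position codes have known costs of their own. A detector must align an edited text with the key, and the codes must vary between responses to avoid repeated outputs [17].
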